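# A Path-Following Newton-MR Method with Quadratic Convergence at Degenerate Solutions of Subanalytic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees of Newton-MR under the generalized Polyak-Łojasiewicz (θ-PL) condition become sub-linear when the minimizers are degenerate. We give a path-following variant that avoids this slowdown, for objectives that are bounded below and have a locally Lipschitz gradient. If the objective is subanalytic, for example analytic or semialgebraic, the following holds for almost every starting point. Whenever the iterates are bounded, they converge to a stationary point, the gradient norm converges quadratically, and each iteration takes a bounded number of MINRES solves. We need no convexity, isolated solution, error bound or continuity of the Hessian. Boundedness is automatic under the θ-PL condition with $1<\theta\le2$, so accuracy $\varepsilon$ then costs $\mathcal O(\log\log(1/\varepsilon))$ operations. If the objective is definable in any o-minimal structure and has a globally Lipschitz gradient, the same method, from almost every starting point, finds an $\varepsilon$-stationary point in $\mathcal O(\varepsilon^{-\beta})$ operations for every $\beta>0$. The rates require a Hessian error of the order of the squared path parameter, which gradient differences provide. They are asymptotic, assume exact arithmetic, and have constants that depend on the objective and the starting point.

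## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d} f(x), \tag{1.1}$$

where $f$ is continuously differentiable and possibly nonconvex. Newton-MR methods approach (1.1) by solving Newton systems with MINRES [13, 16]. Lim and Roosta [12] analyzed such a method with inexact Hessians and no Lipschitz condition on the Hessian. They showed that it reduces the gradient norm to $\varepsilon_g$ in $\mathcal O(\varepsilon_g^{-2})$ operations. Under the θ-PL condition, it reduces the optimality gap to $\varepsilon_f$ in $\mathcal O(\varepsilon_f^{1-2/\theta}\log(1/\varepsilon_f))$ operations. This rate is linear for $\theta=2$ and sub-linear for $\theta<2$. Gradient descent has the same guarantees.

Over the whole class of functions with Lipschitz gradient, the exponent 2 cannot be improved [3]. However, the hard instances change with the tolerance. In an application the objective is fixed, and it is usually built from finitely many algebraic operations, exponentials and case distinctions. Such functions are called tame. One can ask how much curvature information is worth on them.

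The existing local theory ties the answer to the degeneracy of the solution, as measured by the Łojasiewicz exponent [1]. For $\theta=2$ and a Lipschitz Hessian, superlinear convergence is known for cubic regularization [21], trust-region methods [18], and a MINRES-based method [22]. For cubic regularization, the guarantee becomes sub-linear once $\theta<3/2$ [23]. Adaptive gradient steps give a nearly linear rate for functions with fourth-order growth, under further geometric conditions [5, 6]. When the Hessian is discontinuous, the convergence theorem for Newton's method on tame maps assumes a nonsingular generalized Jacobian [2].

Stronger degeneracy can be handled with more derivatives. Tensor methods converge superlinearly if their order is large enough relative to θ [15], although their sub-problems can be as degenerate as (1.1) itself. Deflation restores quadratic convergence at isolated roots of polynomial systems by adjoining derivatives to the system [11]. Neither approach applies directly to a function that only has a Lipschitz gradient.

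*The aim of this paper is to show that, for subanalytic objectives, gradients and inexact Hessian-vector products suffice for quadratic convergence, however degenerate the solution is.* We analyze one algorithm, which is given no constant of the problem. For almost every starting point, and with a Hessian error that vanishes as in Definition 3, we prove two results.

1. If $f$ is subanalytic and the iterates are bounded, then $\|g_{k+1}\|=\mathcal O(\|g_k\|^2)$ with bounded work per iteration (Theorem 1). For subanalytic θ-PL functions with any $1<\theta\le 2$, this replaces the bound of [12] by $\mathcal O(\log\log(1/\varepsilon_f))$ (Corollary 1).
2. If $f$ is definable in an o-minimal structure and has a Lipschitz gradient, the operation complexity is $\mathcal O(\varepsilon_g^{-\beta})$ for every $\beta>0$ (Theorem 2). This covers infinitely flat minima and unattained infima.

Unlike the bounds of [12], ours are not uniform over a class of functions. Their constants depend on the instance, and we do not estimate them.

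The algorithm follows the stationary points of $f(x)+\frac\sigma2\|x-x_0\|^2$ as $\sigma\downarrow0$. This is the probability-one homotopy of [4, 20]. The closest earlier work is the power series method of Morgan, Sommese and Wampler [14] for singular solutions of analytic systems. From it we take the idea of extrapolating a path in a fractional power of its parameter, with the power found by trial. The square root case gives superlinear interior point methods for degenerate complementarity problems [19]. It is also known that generic perturbations make semialgebraic problems nondegenerate [10].

What we add is a bound on the cost of following the path. The main observation is Lemma 3: the conditioning of the Newton systems along the path, and the width of the region around it where the Hessian is regular, are controlled by powers of σ *that are the same for every $f$*. One fixed sampling scheme therefore works for all of these objectives.

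The remainder of this section fixes notation and definitions. Section 2 describes the algorithm. Section 3 studies the path and then derives the iteration and operation complexities. Section 4 gives a polynomial on which a broad class of descent methods is provably sub-linear, and Section 5 concludes.

### Notation

Norms are Euclidean for vectors and spectral for matrices. We write $g=\nabla f$, and $H=\nabla^2f$ where it exists. Subscripts count iterations, so that $f_k=f(x_k)$ and $g_k=g(x_k)$. We set $f^\star=\inf f$ and $\Delta=f(x_0)-f^\star$. For $\sigma>0$, let

$$F_\sigma(x)=f(x)+\frac\sigma2\|x-x_0\|^2,\qquad G_\sigma(x)=g(x)+\sigma(x-x_0),\qquad K_\sigma(x)=H(x)+\sigma I .$$

"Almost every" and "null" refer to Lebesgue measure. The interpolant of $n$ pairs $(t_i,z_i)\in\mathbb R\times\mathbb R^d$ is the polynomial $Q$ of degree less than $n$ with $Q(t_i)=z_i$.

### Definitions

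A point is $\varepsilon_g$-first order optimal if $\|g(x)\|\le\varepsilon_g$. It is $\varepsilon_f$-globally optimal if $f(x)-f^\star\le\varepsilon_f$.

**Definition 1 (θ-PL Condition).** Let $1\le\theta\le2$. The function $f$ is θ-PL if, for some $\mu>0$,

$$\|g(x)\|^2\ge2\mu\,(f(x)-f^\star)^{2/\theta}\qquad\text{whenever } f(x)\le f(x_0).$$

**Definition 2 (Tame Functions).** An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^n$ with three properties. It contains all semialgebraic sets. It is closed under finite unions, complements, products and coordinate projections. Its subsets of $\mathbb R$ are finite unions of points and intervals. Its members are called *definable*, and so are maps with a definable graph.

The restrictions of real analytic functions to compact boxes generate an o-minimal structure $\mathbb R_{\rm an}$. We call a continuous function *subanalytic* if its restriction to every ball is definable in $\mathbb R_{\rm an}$.

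Real analytic functions and continuous semialgebraic functions are subanalytic. Adding the exponential function to $\mathbb R_{\rm an}$ gives a larger o-minimal structure, in which the usual logistic, sigmoid and softmax losses are definable. Derivatives and partial suprema of definable functions are definable. We use the following standard facts [7, 8, 9].

**Properties 1.** Fix an o-minimal structure and an integer $r\ge1$.

1. *Cell decomposition.* Given finitely many definable subsets of $\mathbb R^n$ and a definable map on one of them, there is a finite partition of $\mathbb R^n$ into $C^r$ cells such that each set is a union of cells and the map is $C^r$ on each cell of its domain. The projections of the cells form such a partition of $\mathbb R^{n-1}$. Each cell is the graph of a $C^r$ function over its projection, or the band between two such graphs, with $\pm\infty$ allowed. Cells of dimension $n$ are open and all others are null. Definable maps do not increase dimension.
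2. *Monotonicity.* A definable function on $(0,b)$ is $C^r$ and monotone on some interval $(0,b')$.
3. *Uniform finiteness.* In a definable family of subsets of $\mathbb R$, the number of connected components is bounded.
4. *Puiseux expansion.* If $\gamma:(0,b)\to\mathbb R^d$ is bounded and definable in $\mathbb R_{\rm an}$, then $\gamma(\sigma)=\Gamma(\sigma^{1/p})$ for small σ, where $p\ge1$ is an integer and Γ is analytic near 0. We call the least such $p$ the *index* of γ, and $\Gamma(0)$ its *endpoint*.

**Definition 3 (Inexact Hessian).** For each $x$ and $0<\sigma<1$, the algorithm can multiply vectors by a symmetric matrix $\bar H(x,\sigma)$. We call $\bar H$ *accurate* if there is $\kappa\ge0$ such that

$$\|\bar H(x,\sigma)-H(x)\|\le\kappa\sigma^2 \tag{1.2}$$

whenever $f$ is $C^2$ near $x$.

This is the noise model of [12] with error level $\kappa\sigma^2$. The algorithm does not know κ. Corollary 2 shows that gradient differences can be used when no such matrix is available.

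## 2 Path-Following Newton-MR with Inexact Hessian

The algorithm maintains a point $x_k$ and a parameter $\tau_k$ such that $x_k$ approximately minimizes $F_{\tau_k}$ locally. Two tests govern its progress.

**Condition 1 (Centering).** The pair $(z,\sigma)$ is *centered* if

$$\|G_\sigma(z)\|\le\sigma^5\qquad\text{and}\qquad\min_\pm F_\sigma(z\pm\sigma^3v)>F_\sigma(z)-\sigma^8,$$

where $v$ is a unit eigenvector for the smallest eigenvalue of $\bar H(z,\sigma)$.

**Condition 2 (Acceptance).** At iteration $k$, the pair $(z,\sigma)$ is *acceptable* if it is centered and

$$F_\sigma(z)\le F_{\sigma+\tau_k^3}(x_k). \tag{2.1}$$

Points near the path are refined by Algorithm 1, which takes unit Newton-MR steps. Algorithm 2 is a safeguard. Under the hypotheses of our theorems it is called only finitely often.

> **Algorithm 1.** Correct$(z,\sigma)$
>
> Repeat the following two steps 36 times, and return $z$.
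>
> 1. Apply MINRES to $(\bar H(z,\sigma)+\sigma I)s=-G_\sigma(z)$ for at most $d$ iterations, stopping once the residual norm is at most $\sigma^2\|G_\sigma(z)\|$.
> 2. Set $z\leftarrow z+s$.

> **Algorithm 2.** Descend$(z,\sigma)$
>
> 1. Apply a monotone descent method to $F_\sigma$, starting at $z$, until the current point $z$ satisfies $\|G_\sigma(z)\|\le\sigma^5$.
> 2. If $(z,\sigma)$ is centered, return $z$. Otherwise move to the better of the two points $z\pm\sigma^3v$ and go to Step 1.

Any monotone method that completes Step 1 in finitely many operations may be used. Steepest descent with Armijo line-search is one choice. The Newton-MR method of [12] is another, under the assumptions made there.

For a given $\tau\le1/4$ and each level $j\ge0$, define a grid from τ down to $\tau/2$ by

$$N_j=2^j\big\lceil\tau^{-8/2^j}\big\rceil,\qquad h_j=\frac{\tau}{2N_j},\qquad\sigma_{j,i}=\tau-ih_j\quad(0\le i\le N_j). \tag{2.2}$$

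A single known point predicts the path only over a very short range. Each level doubles the number of known points, and the higher order of interpolation then permits a much longer range. With enough points, the algorithm tries to jump from τ to $\tau^2$. If all jumps fail, it marches along a grid to $\tau/2$.

> **Algorithm 3.** Path-Following Newton-MR
>
> Given $x_0$, set $\tau_1=1/4$ and $x_1=\text{Descend}(x_0,\tau_1)$. Iteration $k=1,2,\dots$ runs as follows, with $\tau=\tau_k$ and $J=\lfloor\log_2\log_2(1/\tau)\rfloor$. It ends as soon as $(x_{k+1},\tau_{k+1})$ is set.
>
> 1. Set $z_{0,0}=\text{Correct}(x_k,\tau)$.
> 2. For $j=1,\dots,J$:
>    - *Sample.* Let $Q$ interpolate $(\sigma_{j-1,i},z_{j-1,i})$, $0\le i<2^{j-1}$. Set $z_{j,i}=\text{Correct}(Q(\sigma_{j,i}),\sigma_{j,i})$ for $0\le i<2^j$.
>    - *Jump.* For each integer $p$ with $2^{j-1}<7p\le2^j$, in increasing order, let $Q$ interpolate $(\sigma_{j,i}^{1/p},z_{j,i})$, $0\le i<2^j$, and compute $z=\text{Correct}(Q(\tau^{2/p}),\tau^2)$. If $(z,\tau^2)$ is acceptable and $\|z-x_k\|\le k^{-2}$, set $(x_{k+1},\tau_{k+1})=(z,\tau^2)$.
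> 3. For $j=J,J-1,\dots,1$:
>    - *March.* For $i=2^j,\dots,N_j$, let $Q$ interpolate the $2^j$ preceding pairs $(\sigma_{j,i'},z_{j,i'})$ and set $z_{j,i}=\text{Correct}(Q(\sigma_{j,i}),\sigma_{j,i})$. If the last pair $(z_{j,N_j},\tau/2)$ is acceptable, take it as $(x_{k+1},\tau_{k+1})$.
> 4. Set $\tau_{k+1}=\tau/2$ and $x_{k+1}=\text{Descend}(x_k,\tau/2)$.

In contrast to [12], the Hessian is shifted by $\sigma I$. In the setting of Theorem 1 this shift is $\mathcal O(\|g_k\|)$. The numerical constants were chosen to keep the proofs short.

## 3 Theoretical Analyses

The following assumption is in force throughout.

**Assumption 1.** The function $f$ is bounded below and differentiable, and $g$ is locally Lipschitz.

We also suppose that $g(x_0)\ne0$, since otherwise $x_0$ is already stationary. We let Algorithm 3 run indefinitely and count the work done until a tolerance is met. The first lemma requires neither tameness nor any accuracy of $\bar H$.

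**Lemma 1.** *Every iteration of Algorithm 3 ends after finitely many operations. Moreover, $\tau_{k+1}\le\tau_k/2$ and*

$$F_{\tau_k}(x_k)\le f(x_0),\qquad\|g_k\|\le\tau_k^5+\tau_k\|x_k-x_0\|\le\tau_k^5+\sqrt{2\Delta\tau_k}. \tag{3.1}$$

*The iterates are bounded in each of the following cases:*

*(a) the set $\{f\le f(x_0)\}$ is bounded;*

*(b) $f$ is θ-PL with $1<\theta\le2$;*

*(c) $f$ is convex and has a minimizer.*

*Proof.* The function $F_\sigma$ is coercive and has a locally Lipschitz gradient. Hence steepest descent completes Step 1 of Algorithm 2 in finitely many steps. Each move in Step 2 lowers $F_\sigma$ by at least $\sigma^8$, so Algorithm 2 terminates. All other loops are finite.

Every pair $(x_k,\tau_k)$ is centered, and $(x_{k+1},\tau_{k+1})$ satisfies (2.1) however it was produced. Since $\tau_{k+1}+\tau_k^3\le\tau_k$, the values $F_{\tau_k}(x_k)$ are nonincreasing. Also $F_{\tau_1}(x_1)\le F_{\tau_1}(x_0)=f(x_0)$. Thus $\tau_k\|x_k-x_0\|^2\le2\Delta$, which gives (3.1) and case (a).

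For (b), let $R_k=1+\|x_k-x_0\|^2$. After a jump, $R_{k+1}\le(1+k^{-2})^2R_k$. Otherwise $\tau_{k+1}=\tau_k/2$, and (2.1) gives

$$\|x_{k+1}-x_0\|^2\le(1+2\tau_k^2)\|x_k-x_0\|^2+\frac4{\tau_k}(f_k-f^\star).$$

By (3.1), $\|g_k\|^2\le2\tau_k^2R_k$, so $f_k-f^\star\le\mu^{-\theta/2}\tau_k^\theta R_k$. Therefore

$$R_{k+1}\le\big(1+2\tau_k^2+4\mu^{-\theta/2}\tau_k^{\theta-1}\big)R_k .$$

The product of all these factors converges, because $\tau_k\le2^{-k}$ and $\theta>1$.

For (c), let $\hat x$ be a minimizer. Substituting $g_k=G_{\tau_k}(x_k)-\tau_k(x_k-x_0)$ into $\langle g_k,x_k-\hat x\rangle\ge0$ gives $\|x_k-\hat x\|\le\tau_k^4+\|x_0-\hat x\|$. ∎

### 3.1 Geometry of the Path

We first show that, in a bounded definable family, derivatives stay bounded near almost every point. In the subanalytic case this is closely related to the Puiseux theorem with parameters [17]. We give a direct proof.

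**Lemma 2.** *Let $\Omega\subset\mathbb R^d$ be open and definable, let $\xi:\Omega\to(0,1]$ be continuous and definable, and put*

$$W=\{(a,\sigma):a\in\Omega,\ 0<\sigma<\xi(a)\}.$$

*Let $Y:W\to\mathbb R^q$ be bounded, definable and $C^1$. Then almost every point of Ω is the center of a closed ball $A$ such that, for some $\sigma_0>0$, we have $A\times(0,\sigma_0)\subset W$ and $D_aY$ is bounded on this set.*

*Proof.* Let $y$ be a component of $Y$, and write $\partial_i=\partial/\partial a_i$. Fix σ and restrict $y$ to a line parallel to the $i$th axis. By uniform finiteness, the sets $\{\partial_iy>0\}$ and $\{\partial_iy<0\}$ on that line consist of at most $N$ intervals in total, with $N$ independent of σ and of the line. The integral of $|\partial_iy|$ along the line is therefore at most $2N\sup|y|$.

By Fubini's theorem, for each compact box $B\subset\Omega$ the integrals $\int_B|\partial_iy(a,\sigma)|\,da$ stay bounded as $\sigma\downarrow0$. By monotonicity, $|\partial_iy(a,\sigma)|$ has a limit in $[0,\infty]$ for every $a$. By Fatou's lemma this limit is finite for almost every $a$. Hence

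$$M(a)=\sup\{\|D_aY(a,\sigma)\|:0<\sigma\le\xi(a)/2\}$$

is finite almost everywhere. The set where $M$ is finite is definable, and $M$ is definable on it. By cell decomposition, $M$ is finite and continuous on an open subset of Ω whose complement in Ω is null. Any closed ball $A$ in that subset works, with $\sigma_0=\min_A\xi/2$. ∎

Call a set $U$ *admissible* if it is either $\mathbb R^d$ or an open ball of integer radius about the origin, $f|_U$ is definable, and $g$ is Lipschitz on $U$. We denote the Lipschitz constant by $L$.

**Lemma 3.** *Let $U$ be admissible. For almost every $x_0$, there are $C\ge1$, $\sigma_0>0$ and finitely many definable $C^1$ curves $\gamma:(0,\sigma_0)\to U$, called branches, such that the following hold for $0<\sigma<\sigma_0$.*

*(a) $G_\sigma(\gamma(\sigma))=0$.*

*(b) The open ball of radius $\sigma/C$ about $\gamma(\sigma)$ lies in $U$. On this ball $f$ is $C^2$, $H$ is $(C/\sigma)$-Lipschitz, and $K_\sigma$ is invertible with $\|K_\sigma^{-1}\|\le C\sigma^{-3/2}$.*

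*(c) If $x\in U$, $F_\sigma(x)\le f(x_0)$ and $\|G_\sigma(x)\|\le\sigma^5$, then $\|x-\gamma(\sigma)\|\le C\sigma^{7/2}$ for some branch γ.*

*In addition, for each fixed $n\ge0$, every branch is $C^n$ for small σ and*

$$\|\gamma^{(n)}(\sigma)\|=\mathcal O(\sigma^{-n-1/2}). \tag{3.2}$$

*Proof.* Let $P_\sigma(x)=x+g(x)/\sigma$, so that $G_\sigma(x)=\sigma(P_\sigma(x)-x_0)$. For an integer $\Lambda\ge1$, consider the definable set

$$E=\{(a,\sigma,x):0<\sigma<1,\ x\in U,\ \sqrt\sigma\|x\|<\Lambda,\ P_\sigma(x)=a\}.$$

It does not depend on $x_0$. We will discard a null set of starting points for each Λ. Their union is null, so we may afterwards choose $\Lambda>\sqrt{2\Delta}+1$.

*The solution maps.* Since $a$ is a function of $(\sigma,x)$ on $E$, we have $\dim E\le d+1$. Decompose $U$ into cells on which $f$ is $C^3$, and let $Z$ be the union of the cells that are not open. The subset $E_Z$ of $E$ where $x\in Z$ has dimension at most $d$.

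Take a $C^1$ cell decomposition, with variables ordered as $(a,\sigma,x)$, that is compatible with $E$, $E_Z$, $\{\sigma=0\}$ and $\{\sigma=1\}$. Almost every $x_0$ lies in an open cell Ω of the induced decomposition of the $a$-space. Over Ω, the cell of the $(a,\sigma)$-space just above $\{\sigma=0\}$ is a band $W$ as in Lemma 2.

A cell of $E$ lying over $W$ has dimension exactly $d+1$. It is therefore the graph of a $C^1$ map $X:W\to U$, and it is disjoint from $E_Z$. These finitely many graphs contain all points of $E$ over $W$. Differentiating $P_\sigma(X(a,\sigma))=a$ with respect to $a$ gives

$$K_\sigma(X(a,\sigma))\,D_aX(a,\sigma)=\sigma I. \tag{3.3}$$

The map $Y=(\sqrt\sigma X,\ H\circ X)$ is definable and $C^1$. It is bounded, because $\sqrt\sigma\|X\|<\Lambda$ and $\|H\|\le L$. Apply Lemma 2 to each of these maps. For almost every $x_0$ we obtain a closed ball $A$ of radius α about $x_0$, and constants $C_1$ and $\sigma_0$, such that

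$$\|D_aX\|\le C_1\sigma^{-1/2},\qquad\|D_a(H\circ X)\|\le C_1\qquad\text{on }A\times(0,\sigma_0). \tag{3.4}$$

The branches are the curves $\gamma(\sigma)=X(x_0,\sigma)$. They satisfy (a).

*Proof of (b).* By (3.3) and the inverse function theorem, $V=X(\operatorname{int}A,\sigma)$ is open. A boundary point $z$ of $V$ lies in the compact set $X(A,\sigma)$, so $z=X(a,\sigma)$ with $a\in\partial A$. Consequently,

$$\alpha=\|P_\sigma(z)-P_\sigma(\gamma(\sigma))\|\le\frac{L+1}\sigma\|z-\gamma(\sigma)\|.$$

Thus $V$ contains the open ball of radius $\alpha\sigma/(L+1)$ about $\gamma(\sigma)$. On $V$, (3.3) and (3.4) give $\|K_\sigma^{-1}\|\le C_1\sigma^{-3/2}$ and

$$\|H(z)-H(z')\|\le C_1\|P_\sigma(z)-P_\sigma(z')\|\le\frac{C_1(L+1)}\sigma\|z-z'\|.$$

*Proof of (c).* We have $\sqrt\sigma\|x\|\le\sqrt{2\Delta}+\sqrt\sigma\|x_0\|$, and the point $a=P_\sigma(x)$ satisfies $\|a-x_0\|\le\sigma^4$. After reducing $\sigma_0$, it follows that $(a,\sigma,x)\in E$ and $a\in A$. Hence $x=X(a,\sigma)$ for one of the maps $X$, and (3.4) gives $\|x-X(x_0,\sigma)\|\le C_1\sigma^{7/2}$.

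*Proof of (3.2).* The case $n=0$ follows from the definition of $E$. Suppose that a definable function φ is $\mathcal O(\sigma^{-b})$ as $\sigma\downarrow0$. Near 0 it is differentiable and $|\varphi'|$ is monotone. The mean value theorem then gives

$$|\varphi'(\sigma)|\le\max\left\{\frac{|\varphi(\sigma)-\varphi(\sigma/2)|}{\sigma/2},\ \frac{|\varphi(2\sigma)-\varphi(\sigma)|}{\sigma}\right\}=\mathcal O(\sigma^{-b-1}).$$

Apply this repeatedly to the coordinates of γ. ∎

The matrix $K_\sigma(\gamma(\sigma))$ is invertible and continuous in σ. It is therefore either positive definite for all $\sigma<\sigma_0$, or has a negative eigenvalue for all such σ. In the first case we call γ a *minimizing* branch.

### 3.2 Iteration Complexity

In Lemmas 4–6, we fix an admissible set $U$ and a starting point for which Lemma 3 holds. We suppose that all iterates lie in $U$ and that $\bar H$ is accurate. Constants and thresholds may depend on $f$, $U$, $x_0$ and κ. They can be chosen uniformly over the finitely many branches.

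**Lemma 4.** *For all sufficiently small σ, every branch γ and every $z$ with $\|z-\gamma(\sigma)\|\le\sigma^3$ satisfy the following.*

*(a) The output of Correct$(z,\sigma)$ is within $\sigma^{15}$ of $\gamma(\sigma)$.*

*(b) If $\|G_\sigma(z)\|\le\sigma^5$, then $(z,\sigma)$ is centered if and only if γ is minimizing.*

*Proof.* Put $\bar K=\bar H(z,\sigma)+\sigma I$. For small σ we have $2\sigma^3<\sigma/C$. By (1.2) and Lemma 3(b),

$$\|\bar K-K_\sigma(y)\|\le(\kappa+3C)\sigma^2\qquad\text{whenever }\|y-\gamma(\sigma)\|\le2\sigma^3. \tag{3.5}$$

(a) By (3.5), $\bar K$ is invertible for small σ, and $\|\bar K^{-1}\|\le2C\sigma^{-3/2}$. MINRES solves a nonsingular symmetric system exactly within $d$ iterations. It therefore returns a step $s$ for which $r=\bar Ks+G_\sigma(z)$ satisfies $\|r\|\le\sigma^2\|G_\sigma(z)\|$.

Let $e=z-\gamma(\sigma)$. Then $G_\sigma(z)=\tilde Ke$, where $\tilde K$ is the average of $K_\sigma$ over the segment from $\gamma(\sigma)$ to $z$. Hence

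$$\|e+s\|=\big\|\bar K^{-1}\big((\bar K-\tilde K)e+r\big)\big\|\le2C(\kappa+3C+L+1)\,\sigma^{1/2}\|e\|\le\sigma^{1/3}\|e\|$$

for small σ. The same estimate applies to each later step. After 36 steps the error is at most $\sigma^{12}\sigma^3$.

(b) Suppose that γ is minimizing. On the ball of Lemma 3(b), $K_\sigma$ is continuous and invertible, and hence positive definite. Strict convexity gives

$$F_\sigma(z\pm\sigma^3v)>F_\sigma(z)-\sigma^3\|G_\sigma(z)\|\ge F_\sigma(z)-\sigma^8.$$

If γ is not minimizing, then $\lambda_{\min}(K_\sigma(\gamma(\sigma)))\le-\sigma^{3/2}/C$. Using (3.5) twice, we get $\langle v,K_\sigma(y)v\rangle\le-\sigma^{3/2}/(2C)$ for all $y$ on the segment joining $z\pm\sigma^3v$, provided σ is small. The mean of the two values $F_\sigma(z\pm\sigma^3v)$ is then at most

$$F_\sigma(z)-\frac{\sigma^{15/2}}{4C}\le F_\sigma(z)-\sigma^8,$$

so the pair is not centered. ∎

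By (3.1), Lemma 3(c) and Lemma 4(b), for every large $k$ there is a minimizing branch γ with

$$\|x_k-\gamma(\tau_k)\|\le C\tau_k^{7/2}\le\tau_k^3. \tag{3.6}$$

We call it the *current branch*. It may depend on $k$. In the next two lemmas, γ is the current branch and $\tau=\tau_k$.

**Lemma 5.** *For all large $k$, if $\sigma\in\{\tau^2,\tau/2\}$ and $\|z-\gamma(\sigma)\|\le\sigma^{15}$, then $(z,\sigma)$ is acceptable.*

*Proof.* We have $\|G_\sigma(z)\|\le(L+1)\sigma^{15}\le\sigma^5$, so the pair is centered by Lemma 4(b).

Let $w(t)=\gamma(t)-x_0$. Differentiating $G_t(\gamma(t))=0$ gives $K_t(\gamma(t))\gamma'(t)=-w(t)$. Also $G_\sigma(\gamma(t))=(\sigma-t)w(t)$. For $\sigma\le t\le\tau$, it follows that

$$\frac d{dt}F_\sigma(\gamma(t))=(t-\sigma)\big\langle w(t),K_t(\gamma(t))^{-1}w(t)\big\rangle\ge0.$$

Thus $F_\sigma(\gamma(\sigma))\le F_\sigma(\gamma(\tau))$. Since $G_\sigma(\gamma(\sigma))=0$, we have $F_\sigma(z)\le F_\sigma(\gamma(\sigma))+\mathcal O(\sigma^{30})$. By (3.2), $\|G_\sigma(\gamma(\tau))\|=\mathcal O(\tau^{1/2})$, so (3.6) gives $F_\sigma(\gamma(\tau))\le F_\sigma(x_k)+\mathcal O(\tau^4)$. Altogether,

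$$F_\sigma(z)\le F_\sigma(x_k)+\mathcal O(\tau^4).$$

The right-hand side of (2.1) equals $F_\sigma(x_k)+\frac12\tau^3\|x_k-x_0\|^2$. For large $k$, the distance $\|x_k-x_0\|$ is bounded away from zero, because $g_k\to0$ and $g(x_0)\neq0$. Hence (2.1) holds. ∎

We next need the usual error estimate for interpolation. Let φ be a $C^n$ curve on an interval of length ℓ. Take $n$ nodes $t_i$ in the interval that are at least $h$ apart, where $h\le\ell$, and data with $\|z_i-\varphi(t_i)\|\le\eta$. Then the interpolant satisfies, throughout the interval,

$$\|Q(t)-\varphi(t)\|\le\ell^n\max\|\varphi^{(n)}\|+n(\ell/h)^n\eta. \tag{3.7}$$

The first term comes from the scalar remainder formula, applied to $\langle u,\varphi\rangle$ for unit vectors $u$. The second comes from bounding each Lagrange basis polynomial.

**Lemma 6.** *Fix $j\ge0$. For all large $k$, every point $z_{l,i}$ with $l\le j$ that is computed in iteration $k$ satisfies $\|z_{l,i}-\gamma(\sigma_{l,i})\|\le\sigma_{l,i}^{15}$.*

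*Proof.* For $z_{0,0}$, use (3.6) and Lemma 4(a). We proceed by induction in the order of computation. All grid points lie in $[\tau/2,\tau]$. By Lemma 4(a), it therefore suffices to show that each prediction has error $\mathcal O(\tau^{7/2})$. The constants here may depend on $j$. By (2.2), $h_l$ lies between two constant multiples of $\tau^{1+8/2^l}$, and $2^lh_l$ is nondecreasing in $l$.

Consider sampling at level $l$, with $n=2^{l-1}$. The old nodes and the new ones lie in $[\tau-2^lh_l,\tau]$. Thus $\ell=\mathcal O(\tau^{1+4/n})$ and $\ell/h_{l-1}=\mathcal O(\tau^{-4/n})$. By (3.2) and (3.7), the error is

$$\mathcal O(\tau^{n+4}\tau^{-n-1/2})+\mathcal O(\tau^{-4}\tau^{15})=\mathcal O(\tau^{7/2}).$$

For marching at level $l$, take $n=2^l$ and $\ell=nh_l=\mathcal O(\tau^{1+8/n})$. The error is $\mathcal O(\tau^{15/2})+\mathcal O(\tau^{15})$. ∎

We can now prove the main result.

**Theorem 1.** *Let $f$ be subanalytic and satisfy Assumption 1, and let $\bar H$ be accurate. For almost every $x_0$, if the iterates of Algorithm 3 are bounded, then they converge to a point $x^\star$ with $g(x^\star)=0$. Moreover, there is an integer $m\ge1$ such that, for all large $k$:*

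*(i) iteration $k$ ends with a jump, after at most $29m$ calls of Algorithm 1;*

*(ii) $\tau_{k+1}=\tau_k^2$, $\ \|g_{k+1}\|=\mathcal O(\|g_k\|^2)$ and $\|x_k-x^\star\|=\mathcal O(\tau_k^{1/m})$.*

*If $f$ is $C^2$ near $x^\star$, then $H(x^\star)\succeq0$. The iterates are bounded, in particular, in cases (a), (b) and (c) of Lemma 1.*

*Proof.* Every open ball of integer radius about the origin is admissible for $\mathbb R_{\rm an}$. Discard the null sets of Lemma 3 for all of these balls, and let $U$ be one that contains the iterates. Its branches are bounded, so each has a Puiseux expansion.

Let $k$ be large and put $\tau=\tau_k$. Write the current branch as $\gamma(\sigma)=\Gamma(\sigma^{1/p})$, where $p$ is its index. Choose $j$ with $2^{j-1}<7p\le2^j$, and put $n=2^j$. Only finitely many values of $p$ occur, so $j\le J$ for large $k$. We show that the jump with exponent $p$ succeeds if it is reached.

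The nodes $\sigma_{j,i}^{1/p}$ and the target $\tau^{2/p}$ lie in $[0,\ell]$, where $\ell=\tau^{1/p}$. On $(0,\tau]$, the derivative of $\sigma\mapsto\sigma^{1/p}$ is at least $\ell/(p\tau)$. The nodes are therefore at least $h=\ell h_j/(p\tau)$ apart, and $\ell/h=\mathcal O(\tau^{-8/n})$. By Lemma 6, the data errors are at most $\tau^{15}$. The derivative $\Gamma^{(n)}$ is bounded near 0. Applying (3.7) to Γ and using $n\ge7p$, we obtain

$$\|Q(\tau^{2/p})-\gamma(\tau^2)\|=\mathcal O(\tau^{n/p})+\mathcal O(\tau^{-8}\tau^{15})=\mathcal O(\tau^7).$$

This is at most $(\tau^2)^3$ for large $k$. By Lemmas 4(a) and 5, the corrected pair $(z,\tau^2)$ is acceptable. Both $z$ and $x_k$ are within $\mathcal O(\tau^{1/p})$ of $\Gamma(0)$, and $\tau\le2^{-k}$. Hence $\|z-x_k\|\le k^{-2}$ for large $k$, and the jump succeeds.

Iteration $k$ thus ends with this jump or an earlier one. It samples fewer than $2^{j+1}<28p$ points and attempts at most $p$ jumps. It therefore calls Algorithm 1 at most $29p$ times.

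Since $\|x_{k+1}-x_k\|\le k^{-2}$ for all large $k$, the iterates converge to some $x^\star$. This point is stationary by (3.1). The distance from $x_k$ to the endpoint of the current branch tends to zero, and there are finitely many endpoints. For large $k$, that endpoint must therefore be $x^\star$. Let $m$ be the largest index of a minimizing branch that ends at $x^\star$. Then (i) holds, and $\|x_k-x^\star\|=\mathcal O(\tau_k^{1/m})$.

Next, $\|g_k+\tau_k(x_k-x_0)\|\le\tau_k^5$, so

$$\|g_k\|/\tau_k\to\|x^\star-x_0\|>0. \tag{3.8}$$

Together with $\tau_{k+1}=\tau_k^2$, this completes (ii). Finally, the current branch satisfies $H(\gamma(\tau_k))\succ-\tau_kI$. If $H$ is continuous near $x^\star$, letting $k\to\infty$ gives $H(x^\star)\succeq0$. ∎

**Remark 1.** The degeneracy of $x^\star$ affects the work per iteration through $m$, but it does not affect the order of convergence. If $f$ is analytic near $x^\star$ and $H(x^\star)$ is nonsingular, the implicit function theorem gives $m=1$. For $f(x)=x^{2\alpha}$ with integer $\alpha\ge1$, we have $m=2\alpha-1$. In general $m$ can be large. Measured per MINRES solve, the R-order that we guarantee is $2^{1/(1044m)}$.

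**Remark 2.** Theorem 1 allows the Hessian to be discontinuous at $x^\star$. For example, the primal-dual optimality conditions of a semidefinite program can be written as $Ax=b$, $x\in\mathcal C$, where $\mathcal C$ is a product of semidefinite cones and a Euclidean space. The function

$$f(x)=\tfrac12\|Ax-b\|^2+\tfrac12\operatorname{dist}(x,\mathcal C)^2$$

is convex and semialgebraic, and has a Lipschitz gradient. Whenever these conditions have a solution, Theorem 1 gives R-quadratic convergence to one from almost every starting point. Neither strict complementarity nor uniqueness is needed.

### 3.3 Operation Complexity

An *operation* is an evaluation of $f$, an evaluation of $g$, or a product of $\bar H$ with a vector. A call of Algorithm 1 uses at most $36(d+1)$ operations. A test of Condition 2 uses $\mathcal O(d)$ operations, since $d$ products determine $\bar H$. In Steps 2 and 3 of Algorithm 3, each such test follows a call of Algorithm 1.

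**Corollary 1.** *In the setting of Theorem 1, with bounded iterates, Algorithm 3 finds an $\varepsilon_g$-first order optimal point, as $\varepsilon_g\downarrow0$, after at most*

$$c\,m\,d\,\log\log(1/\varepsilon_g)+C_0$$

*operations. Here $c$ is an absolute constant and $C_0$ is independent of $\varepsilon_g$. If $f$ is θ-PL with $1<\theta\le2$, boundedness is automatic, and a bound of the same form holds for $\varepsilon_f$-global optimality.*

*Proof.* Suppose that the conclusions of Theorem 1 hold for $k\ge k_0$. The earlier iterations have a finite total cost by Lemma 1. Each later iteration costs at most an absolute constant times $md$. We have $\tau_k\le2^{-2^{k-k_0}}$, and $\|g_k\|=\mathcal O(\tau_k)$ by (3.8). Under the θ-PL condition, also $f_k-f^\star=\mathcal O(\tau_k^\theta)$. ∎

A general definable function need not satisfy any θ-PL condition with $\theta>1$. Its branches may be unbounded and may have no Puiseux expansion. Marching still gives a rate faster than every polynomial.

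**Theorem 2.** *Let $f$ be definable in an o-minimal structure and satisfy Assumption 1, and let $\bar H$ be accurate. For almost every $x_0$, the following holds. If $g$ is globally Lipschitz or the iterates are bounded, then for every $\beta>0$, Algorithm 3 finds an $\varepsilon_g$-first order optimal point in $\mathcal O(\varepsilon_g^{-\beta})$ operations.*

*Proof.* Take $U=\mathbb R^d$ in the first case and a ball containing the iterates in the second. As before, only countably many null sets need to be discarded. Fix $j\ge1$ with $8/2^j<\beta/2$.

For large $k$ we have $J\ge j$. By Lemmas 5 and 6, the march at level $j$ ends with an acceptable pair if it is reached. Iteration $k$ therefore reaches neither a march at a lower level nor Step 4. Its number of calls of Algorithm 1 is at most

$$2^{J+1}+2^J+\sum_{l=j}^JN_l\le7\log_2(1/\tau_k)\,\tau_k^{-8/2^j}=\mathcal O(\tau_k^{-\beta/2}).$$

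By (3.1), the inequality $\|g_k\|>\varepsilon_g$ implies $\tau_k\ge\varepsilon_g^2/(1+\sqrt{2\Delta})^2$. Since $\tau_{k+1}\le\tau_k/2$, the costs of all such iterations sum to $\mathcal O(\varepsilon_g^{-\beta})$. ∎

Finally, both rates can be obtained when the available Hessian approximation is poor, or when there is none.

**Corollary 2.** *Theorems 1 and 2 and Corollary 1 remain true if, instead of being accurate, $\bar H(z,\sigma)$ is the symmetric part of the matrix with columns*

$$\frac{g(z+\sigma^3e_i)-g(z)}{\sigma^3},\qquad i=1,\dots,d,$$

*where $e_1,\dots,e_d$ are the coordinate vectors.*

*Proof.* The bound (1.2) was used only in Lemma 4, for small σ and at points within $\sigma^3$ of some $\gamma(\sigma)$. At such a point, Lemma 3(b) shows that the $i$th column is within $C\sigma^2$ of $H(z)e_i$. Thus (1.2) holds there with $\kappa=C\sqrt d$. Forming the matrix costs $d$ additional gradients, which changes the operation counts only by an absolute factor. ∎

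**Remark 3.** Our bounds do not control the initial phase. Under the assumptions of [12], one can alternate the operations of Algorithm 3 with those of the method given there, and stop when either meets the gradient tolerance. This retains the uniform $\mathcal O(\varepsilon_g^{-2})$ bound together with ours, at the price of a factor of two.

## 4 An Example

The sub-linear rates for $\theta<2$ are not merely a weakness of the earlier analyses. Consider, for $x=(u,v)\in\mathbb R^2$,

$$f(u,v)=w^2+u^8,\qquad w=v-u^2. \tag{4.1}$$

On $\{f\le1\}$ we have $2|w|\le\|g\|$ and $8|u|^7=|\partial_uf+2u\,\partial_vf|\le3\|g\|$. Hence $f\le2\|g\|^{8/7}$ there, which is the θ-PL condition with $\theta=8/7$. By Corollary 1, Algorithm 3 needs $\mathcal O(\log\log(1/\varepsilon_f))$ operations from almost every starting point in this set.

Now consider any method whose iterates satisfy, for some $0<c\le1/4$,

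$$f_{k+1}\le f_k-c\|g_k\|^2\qquad\text{and}\qquad f\Big(\frac{x_k+x_{k+1}}2\Big)\le f_k. \tag{4.2}$$

The first inequality is the descent estimate on which the analysis of [12] rests. The second holds whenever $f$ does not exceed $f_k$ along the step. The Armijo test alone does not enforce it, so the following result applies to the method of [12] only on runs where it holds.

**Proposition 1.** *Let $f$ be given by (4.1). Suppose that (4.2) holds for all $k$ and that $f(x_0)<\min\{4u_0^8,(c/16)^8\}$. Then*

$$f_k\ge\big(|u_0|^{-1}+5k\big)^{-8}\qquad\text{for all }k.$$

*Proof.* Since $f_k\le f_0$, we have $|u_k|\le c/16$. We show by induction that $f_k\le4u_k^8$. Let $\bar x$ be the midpoint of the step. By (4.2), $|w|\le\sqrt{f_k}\le2u_k^4$ at each of $x_k$, $x_{k+1}$ and $\bar x$. Therefore

$$\tfrac12(u_{k+1}-u_k)^2=2w(\bar x)-w(x_k)-w(x_{k+1})\le8u_k^4.$$

It follows that

$$|u_{k+1}|\ge|u_k|(1-4|u_k|),\qquad u_{k+1}^8\ge(1-32|u_k|)u_k^8\ge(1-2c)u_k^8. \tag{4.3}$$

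If $f_k\le2u_k^8$, then $f_{k+1}\le2u_k^8\le4(1-2c)u_k^8$. Otherwise $\|g_k\|^2\ge4w(x_k)^2\ge2f_k$, so $f_{k+1}\le(1-2c)f_k\le4(1-2c)u_k^8$. In both cases $f_{k+1}\le4u_{k+1}^8$, which completes the induction.

The first inequality in (4.3) gives $|u_{k+1}|^{-1}\le|u_k|^{-1}+5$. The result follows from $f_k\ge u_k^8$. ∎

Thus, from a nonempty open set of starting points, every method satisfying (4.2) needs $\Omega(\varepsilon_f^{-1/8})$ iterations, whatever derivatives it uses. Its straight steps must stay inside a narrowing, curved valley. Algorithm 3 avoids this restriction by extrapolating along the valley.

## 5 Conclusion

We have shown that degeneracy does not prevent fast asymptotic convergence of a Newton-MR method on tame problems. From almost every starting point, Algorithm 3 converges quadratically on subanalytic objectives with a locally Lipschitz gradient whenever its iterates are bounded. This includes all such θ-PL objectives with $1<\theta\le2$. On general definable objectives with a Lipschitz gradient, its operation count grows more slowly than every power of $1/\varepsilon_g$. Both results hold with Hessian errors of order $\sigma^2$, or with gradient differences in place of Hessians.

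The results are asymptotic and assume exact arithmetic. The tolerances of Algorithm 3 would have to be relaxed for a floating point implementation, and we make no claim about its practical performance. Two questions remain open. One is whether the initial phase can be bounded uniformly over a definable family of objectives. The other is whether Theorem 2 can be improved to a polylogarithmic bound for objectives built from algebraic operations and exponentials.
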